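# THE EXACT VARIANCE CERTIFICATE FOR GAUSSIAN APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large can the error of a Gaussian approximation be, given the variance $v$ of its log density ratio? For targets of relative curvature at least $\kappa$, a recent theorem gives $\mathrm{KL}(Q\|P)\le v/(2\kappa)$, the best bound linear in $v$. We determine the exact worst case $\Psi_\kappa(v)$ for every variance, every $0\le\kappa<1$ and every dimension. It does not depend on the dimension, and it is attained by an explicit target that is proportional to $Q$ on a half-space. For $\kappa>0$ it is strictly smaller than $v/(2\kappa)$ at every $v>0$, and the improvement tends to a factor $1/\kappa$ as $v\downarrow0$. At $\kappa=0$, where no linear bound exists, it is finite exactly when $v<0.2820\ldots$. The proof reduces the problem to one dimension by a maximum principle and then classifies the maximizers. The reduction also gives dimension-free variance certificates for Lipschitz perturbations of strongly convex potentials, whose densities may be multimodal.

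## 1 INTRODUCTION

The error $\mathrm{KL}(Q\|P)$ of a Gaussian approximation depends on the unknown normalizer of the target. The variance of the log ratio $g=\log(\widetilde p/q)$ under $Q$ does not. It is therefore useful to know how much this variance says about the error.

Anonymous (2026, Theorem 3.1) proved that if $Q=N(\mu,\Sigma)$, $g$ is sufficiently regular, and $\nabla^2(-\log\widetilde p)\succeq\kappa\Sigma^{-1}$ with $0<\kappa\le1$, then

$$\mathrm{KL}(Q\|P)\le \frac{\mathrm{Var}_Q(g)}{2\kappa}. \tag{1}$$

The coefficient is optimal. For $\kappa<1$, however, the examples that show this have variance tending to infinity. They leave open the worst error at any given variance, including the small variances at which one hopes to certify a fit.

We solve this extremal problem. In whitened coordinates, a worst log ratio always has the form

$$h_{s,c}(z_1)=\frac{1-\kappa}{2}(z_1-s)_+^2-c\,(z_1-s)_+ ,\qquad c\ge0 .$$

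We call such a function a *hinge*. Its variance and its KL error have closed forms, so the best possible certificate is a maximum over one real parameter.

**Contributions.**

- **The exact certificate** (Theorem 3.1). We prove $\mathrm{KL}(Q\|P)\le\Psi_\kappa(\mathrm{Var}_Q(g))$, with equality attained at every variance and in every dimension. No differentiability is assumed, and $\kappa=0$ is allowed.
- **Its shape** (Theorem 3.2). The certificate strictly improves (1) for all $0<\kappa<1$. We find its two-term expansions at small and large variance, and its blow-up point at $\kappa=0$.
- **A reduction that goes beyond log-concavity** (Theorems 3.3 and 3.4). The worst case stays one-dimensional when a Lipschitz function is added to the potential. Variance then still bounds the error with a dimension-free constant.

## 2 SETUP: THE GAP AND THE CANDIDATE EXTREMIZERS

Let $Z$ be standard Gaussian with law $\gamma$. In dimension one, write $\varphi$ and $\Phi$ for its density and distribution function. For $g\in L^2(\gamma)$ put

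$$J(g)=\log\mathbb Ee^{g(Z)}-\mathbb Eg(Z)\in[0,\infty],\qquad V(g)=\mathrm{Var}\,g(Z).$$

If $J(g)$ is finite, it equals $\mathrm{KL}(\gamma\|P)$ for $P\propto e^g\gamma$. Both functionals ignore additive constants. On $L^2(\gamma)$, $V$ is continuous and $J$ is lower semicontinuous, by Fatou's lemma.

**Curvature classes.** Throughout, $0\le\kappa<1$ and $\rho=1-\kappa$. Let

$$\mathcal S_d=\{g:\mathbb R^d\to\mathbb R\ :\ g\in L^2(\gamma),\ \ g-\rho\|z\|^2/2\text{ is concave}\}.$$

The substitution $x=\mu+\Sigma^{1/2}z$ turns relative curvature $\kappa$ into this concavity condition. If $g\in\mathcal S_d$, then $\theta g\in\mathcal S_d$ for $0\le\theta\le1$. Let $\mathcal S_{d,L}$ consist of the sums of a member of $\mathcal S_d$ and an $L$-Lipschitz function.

**Hinges.** Write $M_0(s)=1-\Phi(s)$ and $M_j(s)=\mathbb E(Z-s)_+^j$ for $j\ge1$. The hinges of nonnegative mean form the family

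$$\mathcal H=\{h_{s,c}: s\in\mathbb R,\ 0\le c\le\bar c(s)\}\subset\mathcal S_1,\qquad \bar c(s)=\frac{\rho M_2(s)}{2M_1(s)}.$$

For $v>0$ define

$$\Psi_\kappa(v)=\max\{J(h):h\in\mathcal H,\ V(h)=v\}. \tag{2}$$

The maximum exists in $[0,\infty]$ by Lemma B.1. We set $\Psi_\kappa(0)=0$.

## 3 THE EXACT CERTIFICATE UNDER RELATIVE CURVATURE

### 3.1 THE WORST CASE AT EACH VARIANCE

**Theorem 3.1 (Exact curvature–variance certificate).** *Let $Q=N(\mu,\Sigma)$, $\Sigma\succ0$, have density $q$. Let $\widetilde p:\mathbb R^d\to(0,\infty)$ and $g=\log(\widetilde p/q)\in L^2(Q)$. Suppose that, for some $0\le\kappa<1$ and $v>0$,*

$$-\log\widetilde p(x)-\tfrac\kappa2x^\top\Sigma^{-1}x\ \text{ is convex},\qquad \mathrm{Var}_Q(g)\le v .$$

*Then*

$$\log\int\widetilde p-\mathbb E_Qg\le\Psi_\kappa(v). \tag{3}$$

*When the right side is finite, $\widetilde p$ normalizes to a law $P$, and the left side is $\mathrm{KL}(Q\|P)$. For every $\kappa$, $v$ and $d$, equality holds for a target with $\mathrm{Var}_Q(g)=v$.*

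Thus no bound that uses only $\kappa$, $v$ and $d$ can be smaller. The extremal target is proportional to $Q$ on a half-space. On the other side it has, in the whitened normal direction, a Gaussian tail of variance $1/\kappa$, or an exponential tail when $\kappa=0$. The proof is in Appendix B.

To describe $\Psi_\kappa$, let $b=0.8399\ldots$ be the positive root of $(1-b^2)\Phi(b)=b\varphi(b)$. It is unique because the difference of the two sides has derivative $-2b\Phi(b)$. Put

$$v_*=\tfrac12b^2\Phi(b)=0.2820\ldots$$

**Theorem 3.2 (Shape of the certificate).**

1. *For $0<\kappa<1$ and every $v>0$, $\ v/2\le\Psi_\kappa(v)<v/(2\kappa)$.*
2. *For $0\le\kappa<1$, as $v\downarrow0$,*
$$\Psi_\kappa(v)=\frac v2+\left(\frac{(1+2^{1/3})^2}{4}(1-\kappa)+o(1)\right)\frac{v}{\log(1/v)} .$$
3. *For $0<\kappa<1$, as $v\to\infty$,*
$$\Psi_\kappa(v)=\frac v{2\kappa}-\Delta_\kappa+o(1),\qquad \Delta_\kappa=\frac{1-\kappa^2}{4\kappa}+\frac{\log\kappa}2>0 .$$
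4. *$\Psi_0(v)$ is finite if and only if $v<v_*$. In that range*
$$\Psi_0(v)\le\log\left(1+\frac1{\sqrt{2\pi}\,(\sqrt{v_*}-\sqrt v)}\right),$$
*and $\Psi_0(v)=\log\frac1{v_*-v}+O(1)$ as $v\uparrow v_*$.*

The proof, in Appendix C, does not use (1). The curvature classes are nested, so $\Psi_\kappa\le\Psi_0$. Below $v_*$ the certificate is therefore bounded uniformly in $\kappa$.

**Why hinges appear.** In one dimension, the first-order conditions force a maximizer to be constant wherever the curvature constraint is slack. It is therefore built from constants and parabolas of second derivative $\rho$. Translating two of its parts at different speeds rules out bounded parabolic pieces. A comparison of the two tails then shows that only one of them can be parabolic.

**Smoothness and boundaries.** The bound remains optimal among smooth log ratios with square-integrable gradient, the class used for (1). To see this, mollify a maximizing hinge, scale it down if its variance exceeds $v$, and use lower semicontinuity of $J$.

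At $\kappa=1$ the exact certificate is $v/2$ (Chen, 2026), attained by affine log ratios. For $\kappa<0$ there is no finite certificate at any $v>0$. Indeed, the variance of $\min\{h_{s,0},M\}$ tends to zero as $s\to\infty$, uniformly in $M>0$, while its gap tends to infinity with $M$.

### 3.2 REDUCING TO ONE DIMENSION

A *penalty* with endpoint $\bar v\in(0,\infty]$ is a $C^2$ function $\Theta$ on $[0,\bar v)$ such that $\Theta(0)=0$, $\Theta'\ge1/2$, and $\Theta(x)\to\infty$ as $x\uparrow\bar v$. Put

$$R(g)=J(g)-\Theta(V(g)),$$

with $R(g)=-\infty$ when $V(g)\ge\bar v$.

**Theorem 3.3 (Dimension reduction).** *For every penalty, every $L\ge0$ and every $d$,*

$$\sup_{\mathcal S_{d,L}}R=\sup_{\mathcal S_{1,L}}R .$$

The proof fixes $g$ and maximizes over all Gaussian references with covariance at most $I$. The heat equation excludes a maximum at which the covariance has rank two or more (Appendix A).

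**Theorem 3.4 (Lipschitz perturbations).** *For $0<\kappa<1$ and $L\ge0$ there is a finite $C(\kappa,L)$ such that*

$$J(g)\le C(\kappa,L)\,V(g)\qquad\text{for all } d \text{ and all } g\in\mathcal S_{d,L}.$$

*The least valid constant is the same in every dimension.*

The proof is in Appendix D. The theorem covers, for example, finite mixtures of Gaussians with a common covariance, since a log-sum-exp of affine functions is Lipschitz.

## 4 WHERE THE CERTIFICATES DIFFER: TWO EXAMPLES

Anonymous (2026) also considers a Fisher certificate and proves a degree-resolved one. Both use more information than the total variance.

**A flattened tail.** Take $g=h_{3,0}$ and let $\kappa\downarrow0$. Bound (1), the Fisher certificate and the degree-resolved certificate are all at least

$$\frac{(\mathbb Eg')^2}{2\kappa}=\frac{\rho^2M_1(3)^2}{2\kappa},$$

so all three diverge. On the other hand, $V(g)\le M_4(3)/4\le6\varphi(3)/3^5<1.1\times10^{-4}$. By Corollary 5.1 below, the exact certificate stays below $1.1\times10^{-4}$.

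**A stationary fit.** The quartic example of that paper has variance $(1-\kappa)^2/6<v_*$. Its bound (1) diverges as $\kappa\downarrow0$, while Theorem 3.2 keeps the exact certificate below $1.5$. The degree-resolved certificate detects that this fit is a stationary point of variational inference (VI) and tends to $1/6$. Such information remains useful, and one can report the smaller of the two certificates.

## 5 EVALUATING THE CERTIFICATE

The moments satisfy $M_1=\varphi(s)-sM_0$ and $M_{j+1}=jM_{j-1}-sM_j$ for $j\ge1$. Direct integration gives

$$\begin{aligned}
\mathbb Eh_{s,c}&=\tfrac\rho2M_2-cM_1,\qquad \mathbb Eh_{s,c}^2=\tfrac{\rho^2}4M_4-\rho cM_3+c^2M_2,\\
\mathbb Ee^{h_{s,c}}&=\Phi(s)+\varphi(s)\int_0^\infty e^{-(s+c)u-\kappa u^2/2}\,du .
\end{aligned} \tag{4}$$

For $\kappa>0$ the integral is $M_0(\tau)/(\sqrt\kappa\,\varphi(\tau))$ with $\tau=(s+c)/\sqrt\kappa$. For $\kappa=0$ it is $1/(s+c)_+$.

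At each $s$, the constraint $V(h_{s,c})=v$ is a quadratic equation in $c$. Hence (2) is a search over $s$ in a compact set, whatever the dimension or the model. For small variances the following bound avoids the search (proof in Appendix C).

**Corollary 5.1 (A curvature-free rule).** *Let $Q$ be any nondegenerate Gaussian and $\widetilde p$ any positive log-concave function. If $\mathrm{Var}_Q(g)\le10^{-3}$, then $\mathrm{KL}(Q\|P)\le\mathrm{Var}_Q(g)$.*

In this range the corollary improves the coefficient $3/2$ of Anonymous (2026, Corollary 3.4) and removes its assumption of exact VI stationarity.

## 6 RELATED WORK

**Variance as a measure of approximation error.** Dehaene (2019) proposed half the log-ratio variance as an approximation to the KL error of Laplace's method. The closest work to ours is Anonymous (2026). It proves (1) by stochastic control and shows that no linear bound holds at $\kappa=0$. The certification problem, the curvature condition and the quadratic examples used for Theorem 3.2(3) come from that paper.

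**Convex functions of Gaussian vectors.** Paouris & Valettas (2018) proved a variance-sensitive lower deviation inequality for convex functions. Chen (2026) proved the case $\kappa=1$ of (1), and Fernández-Unzueta et al. (2025) derived it from Ehrhard's inequality. Huang et al. (2026) found the exact lower-tail curve of a convex function with given mean and variance, with extremizers $(z_1-s)_+$. Those reductions to one dimension rely on convex level sets, which are not available when $\kappa<1$.

**Reduction methods.** Using translations in a second variation to force one-dimensionality is an idea from Gaussian isoperimetry (McGonagle & Ross, 2015; Barchiesi et al., 2017). Barchiesi & Julin (2020) also vary separate parts of a minimizer independently. Our maximum principle is a deterministic relative of the stochastic localization of Eldan et al. (2022), which lowers the rank of a quadratic potential to one while preserving an integral. We adapt these ideas, but the proofs use no theorem from those papers.

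## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The curvature assumption is global, and the certificate needs an upper bound on the population variance. A numerical evaluation of (2) must enclose the maximum from above. We do not classify all equality cases or determine the best constant at VI stationary points. For $L>0$ we do not compute the optimal constant in Theorem 3.4.

**Conclusion.** At given relative curvature and log-ratio variance, the largest error of a Gaussian approximation is attained by an explicit one-dimensional hinge. This identifies the best certificate that these two quantities can provide.

## A THE DIMENSION REDUCTION

*Proof of Theorem 3.3.* Let $S=\sup_{\mathcal S_{1,L}}R$. Constants show that $S\ge0$, and functions of one coordinate give one of the two inequalities. We assume $S<\infty$ and prove $R(g)\le S$ for $g\in\mathcal S_{d,L}$ with $V(g)<\bar v$.

**Approximation.** Write $g=g_0+\ell$, with $g_0\in\mathcal S_d$ and $\ell$ an $L$-Lipschitz function ($\ell=0$ if $L=0$). Supporting hyperplanes at a countable dense set give $g_0=\inf_jP_j$, where each $P_j$ is $\rho\|z\|^2/2$ plus an affine function.

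The function $\min\{M,P_1,\dots,P_n\}$ belongs to $\mathcal S_d$. It equals $M$ outside a compact set because $\rho>0$. It tends to $g_0$ in $L^2(\gamma)$ as $n\to\infty$ and then $M\to\infty$. Clipping $\ell$ between $\pm(n-L\|z\|)_+$ gives compactly supported $L$-Lipschitz approximations of $\ell$, and mollification preserves both classes. By lower semicontinuity of $J$, we may subtract a constant and assume $g\in C_c^\infty$.

**The maximum principle.** For $a\in\mathbb R^d$ and $0\preceq\Gamma\preceq I$, let $m$, $m_2$ and $N$ be the expectations of $g$, $g^2$ and $e^g$ under the Gaussian law with mean $a$ and covariance $\Gamma$. They are continuous in $(a,\Gamma)$ and smooth in $a$. Put $V=m_2-m^2$ and

$$R_\varepsilon(a,\Gamma)=\log N-m-\Theta(V)-\varepsilon\operatorname{tr}\Gamma\in[-\infty,\infty).$$

Suppose $R(g)>S$, and choose $\varepsilon>0$ with $R_\varepsilon(0,I)>S$. As $\|a\|\to\infty$, $(m,m_2,N)\to(0,0,1)$ uniformly in $\Gamma$. Hence $R_\varepsilon$ attains its maximum, which exceeds $S$, at some $(a,\Gamma)$.

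If $\Gamma=ee^\top$ with $\|e\|\le1$, then $x\mapsto g(a+xe)$ belongs to $\mathcal S_{1,L}$, so $R_\varepsilon(a,\Gamma)\le S$. Thus $\Gamma$ has rank at least two. Its range then contains a unit vector $e$ with $\partial_eV=0$, where $\partial_e$ differentiates in $a$. Since $\partial_eR_\varepsilon=0$, we also have $\partial_e\log N=\partial_em$.

The matrix $\Gamma-tee^\top$ is admissible for small $t\ge0$. Define

$$Df=\frac{d}{dt}\Big|_{t=0+}f(a,\Gamma-tee^\top)+\frac12\partial_e^2f(a,\Gamma).$$

Maximality gives $DR_\varepsilon\le0$. The heat equation gives $Dm=Dm_2=DN=0$. By the chain rule and $\partial_eV=0$,

$$D\log N=-\tfrac12(\partial_e\log N)^2,\qquad D\,\Theta(V)=-\Theta'(V)(\partial_em)^2 .$$

Therefore $DR_\varepsilon=(\Theta'(V)-\tfrac12)(\partial_em)^2+\varepsilon>0$, a contradiction. □

## B THE ONE-DIMENSIONAL PROBLEM

### B.1 HINGE ESTIMATES AND COMPACTNESS

Let $k_s=h_{s,\bar c(s)}$ be the hinge of mean zero with knot $s$, and put $\omega(s)=V(k_s)>0$.

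**Lemma B.1 (Variance comparisons).**

1. *If $g\in L^2(\gamma)$ and $g-k_s$ is nondecreasing on $(s,\infty)$, then $V(g)\ge\omega(s)$. In particular, this holds for every $h_{s',c}\in\mathcal H$ with $s'\le s$.*
2. *For $0<v_1\le v_2<\infty$, the parameters of the $h\in\mathcal H$ with $v_1\le V(h)\le v_2$ form a nonempty compact set. On this set $J$ is continuous with values in $[0,\infty]$.*
3. *Let $\kappa=0$. If $g\in L^2(\gamma)$ and $z^2/2-g$ is monotone, then $V(g)\ge v_*$. Moreover, $\Psi_0=\infty$ on $[v_*,\infty)$.*

*Proof.* (1) The centered function $k_s$ vanishes on $(-\infty,s]$ and then changes sign once, from negative to positive. Subtracting from $g-k_s$ its value at the sign change shows that $\mathbb E[k_s(g-k_s)]\ge0$. Thus $\mathrm{Cov}(g,k_s)\ge\omega(s)$, and Cauchy–Schwarz gives the claim.

Since $M_j'=-jM_{j-1}$, the function $T(s)=\rho s+\bar c(s)$ has derivative $\rho M_0M_2/(2M_1^2)>0$. On $(s,\infty)$ we therefore have $(h_{s',c}-k_s)'\ge T(s)-T(s')\ge0$.

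(2) As $s\to-\infty$,

$$\omega(s)\ge(\mathbb E[Zk_s])^2=(\rho M_1-\bar cM_0)^2\sim\rho^2s^2/4 .$$

For $s>0$, the identity $M_3=2M_1-sM_2$ gives $\bar c(s)\le\rho/s$. So $V(h_{s,c})\to0$ as $s\to\infty$, uniformly over $0\le c\le\bar c(s)$. With (1), this bounds the parameters. The continuous function $\omega$ takes every positive value, so the set is nonempty. Closedness and continuity follow from (4).

(3) The hinge $h_{-b,b}=\frac12(z^2-b^2)\mathbf 1_{\{z>-b\}}$ has mean zero by the definition of $b$, so it is $k_{-b}$. Gaussian integration by parts gives

$$\omega(-b)=\tfrac12\mathbb E[k_{-b}(Z^2-1)]=\tfrac12\mathbb E[Z^2;Z>-b]=v_* .$$

Part (1) now covers nonincreasing $z^2/2-g$, and reflection covers the other case. For $s\le-b$ we have $T(s)\le T(-b)=0$, so $J(k_s)=\infty$ by (4). The variances of these hinges cover $[v_*,\infty)$. □

In the next two statements, $\Theta$ is a penalty with finite endpoint $\bar v$, and $\bar v<v_*$ if $\kappa=0$.

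**Lemma B.2 (Existence).** *The supremum of $R$ on $\mathcal S_1$ is finite and attained.*

*Proof.* Take a maximizing sequence with $\mathbb Eg_n=0$ and $V(g_n)<\bar v$. The convex functions $U_n=z^2/2-g_n$ are bounded in $L^2(\gamma)$, hence uniformly bounded and Lipschitz on each compact interval. Along a subsequence, $g_n\to g$ locally uniformly. Fatou's lemma and uniform integrability give $g\in\mathcal S_1$, $\mathbb Eg=0$ and $V(g)\le\liminf V(g_n)$.

The convex limit $U=z^2/2-g$ is not monotone. This follows from strong convexity if $\kappa>0$, and from Lemma B.1(3) if $\kappa=0$. Thus $U(\pm r)>U(0)+1$ for some $r>0$. The same holds for $U_n$ with $n$ large, so convexity gives $e^{-U_n(z)}\le Ce^{-|z|/r}$. Dominated convergence yields $J(g_n)\to J(g)<\infty$, and $g$ is a maximizer. □

### B.2 CLASSIFYING THE MAXIMIZERS

**Proposition B.3 (Maximizers are hinges).** *Let $g$ be a nonconstant maximizer of $R$ on $\mathcal S_1$, and let $\lambda=\Theta'(V(g))$. Up to reflection and an additive constant, $g\in\mathcal H$. Moreover, $\lambda>1/2$ and $2\kappa\lambda<1$.*

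*Proof.* Normalize $\mathbb Eg=0$ and put $N=\mathbb Ee^g$. The function $e^g\varphi$ is integrable and log-concave, so it decays exponentially. Define

$$G(y)=e^y/N-y-\lambda y^2,\qquad F=G',\qquad w=F(g).$$

The function $F$ is strictly convex and tends to $+\infty$ at both ends. Since $\mathbb Ew=0$ and $g$ is continuous and nonconstant, $F$ takes negative values. It therefore has two zeros $y_0<y_1$ and is negative exactly between them. In particular, $w$ is bounded below.

**Step 1: first variation.** Suppose $k$ has at most linear growth and $g+\varepsilon k\in\mathcal S_1$ for small $\varepsilon>0$. Differentiating $R$ gives $\mathbb E[wk]\le0$. The choices $k=\pm z$ and $k=-(z-x)_+$ show that $\mathbb E[wZ]=0$ and

$$\eta(x):=\mathbb E[w(Z)(Z-x)_+]\ge0 .$$

Here $\eta\in C^2$ and $\eta''=w\varphi$.

Let $\sigma=\rho-g''$, a nonnegative locally finite measure. The choice $k(z)=\int_{[-n,n]}(z-x)_+\,\sigma(dx)$ gives $\int_{[-n,n]}\eta\,d\sigma\le0$. Hence $\sigma$ vanishes on $\{\eta>0\}$.

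Call the components of $\{\eta>0\}$ *cells*. There is at least one, and on each of them $g$ is a parabola with second derivative $\rho$. At a zero of $\eta$ we have $\eta'=0$ and $w\ge0$, with $w=0$ unless the zero is isolated. Thus $w=0$ almost everywhere outside the cells, and $g$ is constant on any interval where $\eta$ vanishes.

If $x$ is a zero of $\eta$, or $x=\pm\infty$, then $w$ is $\gamma$-orthogonal to affine functions on $(x,\infty)$. For every cell $I$ this gives

$$\int_Iw\,d\gamma=\int_Iwz\,d\gamma=0 , \tag{5}$$

and $\eta(x)=\int_Iw\,(z-x)_+\,d\gamma=\int_Iw\,(x-z)_+\,d\gamma$ for $x\in I$. For $k=z^2$ or $k=e^{\xi z}$, Taylor's formula at a point of $I$ then yields $\int_Iwk\,d\gamma=\int_I\eta k''\,dx$. The interchange of integrals is valid, with $+\infty$ allowed, because $w$ is bounded below. Consequently

$$\int_Iwz^2\,d\gamma>0,\qquad \int_Iwe^{\xi z}\,d\gamma>0\quad(\xi\ne0). \tag{6}$$

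**Step 2: second variation.** Let $g_\varepsilon$ be a two-sided curve in $\mathcal S_1$ through $g$ along which $m=\mathbb Eg_\varepsilon$, $\mathbb Eg_\varepsilon^2$ and $\mathbb Ee^{g_\varepsilon}$ are $C^2$. Dots denote derivatives at $\varepsilon=0$. If $\dot V=0$, then $\dot R=0$ gives $\dot N/N=\dot m$, and

$$0\ge\ddot R=\frac{d^2}{d\varepsilon^2}\Big|_0\mathbb EG(g_\varepsilon)+(2\lambda-1)\dot m^2\ \ge\ \frac{d^2}{d\varepsilon^2}\Big|_0\mathbb EG(g_\varepsilon). \tag{7}$$

Suppose that $g$ is piecewise quadratic with finitely many pieces, and take $g_\varepsilon=g(\cdot+\varepsilon)$. Then $\dot V=2\,\mathrm{Cov}(g,g')$. By (5) and (6), the last term of (7) is $\mathbb E[wg'Z]=\rho\sum_I\int_Iwz^2\,d\gamma>0$. So for such $g$,

$$\mathrm{Cov}(g,g')\neq0 . \tag{8}$$

In particular, such a $g$ is not even.

**Step 3: every cell is unbounded.** Call a zero $\beta$ of $\eta$ a *peak* if $g(\beta)>y_1$. At a peak $\eta''>0$, so two cells meet there. By (5), each contains a point where $w<0$, and hence $g<y_1$. Convexity on the cells gives

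$$p_-:=g'(\beta-)>0>p_+:=g'(\beta+).$$

Near $\beta$, $g$ is the minimum of the two adjacent parabolas.

Every bounded cell has a peak as an endpoint. Otherwise $g\le y_1$ at both ends, so $g<y_1$ inside. Since $\eta>0$ inside and $\eta=\eta'=0$ at the ends, there are points arbitrarily near each end where $w>0$, and thus $g<y_0$. Convexity then gives $g<y_0$ and $w>0$ on the whole cell, contradicting (5).

It remains to exclude peaks. Suppose $\beta$ is one. Let $A_2=(\beta,\beta')$ for some peak $\beta'>\beta$ if there is one, and $A_2=(\beta,\infty)$ otherwise. In the second case $A_2$ contains at most two cells, so $g$ has finitely many quadratic pieces there. Define $A_1$ in the same way to the left of $\beta$.

Given speeds $a_1,a_2$, let $g_\varepsilon(z)=g(z+a_i\varepsilon)$ on $A_i$, and use speed zero outside $A_1\cup A_2$. In a small fixed neighborhood of each finite endpoint, use instead the minimum of the two adjacent parabolas, each translated at the speed of its own side. For small $|\varepsilon|$ these definitions match, and $g_\varepsilon\in\mathcal S_1$ because concavity is a local property.

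At a junction with left and right speeds $a_-,a_+$, the crossing point $\zeta(\varepsilon)$ is smooth and satisfies

$$p_-(\dot\zeta+a_-)=p_+(\dot\zeta+a_+)=\frac{a_--a_+}{1/p_--1/p_+}.$$

Let $A_i(\varepsilon)$ be $A_i$ with its finite endpoints moved to these crossing points, and let $g_i$ be $g|_{A_i}$ continued by its end parabolas. For $\psi(y)=y$, $y^2$ or $e^y$, continuity of $g_\varepsilon$ gives

$$\frac d{d\varepsilon}\mathbb E\psi(g_\varepsilon)=\sum_{i=1}^2a_i\int_{A_i(\varepsilon)+a_i\varepsilon}(\psi\circ g_i)'(x)\,\varphi(x-a_i\varepsilon)\,dx .$$

The right side is $C^1$ in $\varepsilon$. On an unbounded $A_i$ this uses the quadratic growth of $g$ and the exponential decay of $e^g\varphi$. Differentiating again,

$$\frac{d^2}{d\varepsilon^2}\Big|_0\mathbb EG(g_\varepsilon)=\sum_{i=1}^2a_i^2\int_{A_i}wg'z\,d\gamma+\sum_{\text{junctions }\zeta}w(\zeta)\varphi(\zeta)\frac{(a_--a_+)^2}{1/p_--1/p_+}.$$

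The junction terms are nonnegative. Each integral equals $\rho\sum_{I\subset A_i}\int_Iwz^2\,d\gamma>0$. Since $\dot V$ is linear in $(a_1,a_2)$, some nonzero pair has $\dot V=0$. This contradicts (7).

**Step 4: there is one cell, and it is a half-line.** By Step 3 there are at most two cells, so (8) applies. We first record that

$$\text{if }(x,\infty)\text{ is a cell, }x\text{ is finite and }g'(x+)\le0,\text{ then }g(x)\le y_0. \tag{9}$$

As there are no peaks, the only alternative is $g(x)=y_1$. A negative slope would then make $w$, and hence $\eta$, negative just after $x$. A zero slope would make $w$ positive on the whole cell, against (5). The mirror statement holds for left half-lines.

Suppose $\mathbb R$ is a cell. Then $g$ is a parabola, symmetric about its vertex $t$. Reflection about $t$ gives $0=\mathbb Ew=e^{-2t^2}\mathbb E[we^{2tZ}]$. By (6), $t=0$. Thus $g$ is even, contradicting (8).

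Suppose there are two cells $(-\infty,\alpha)$ and $(\beta,\infty)$, with $\alpha\le\beta$. Then $g$ has a constant value $y$ on $[\alpha,\beta]$. For $u\ge0$ write

$$l(u)=g(\alpha-u)=y+p_lu+\tfrac\rho2u^2,\qquad r(u)=g(\beta+u)=y+p_ru+\tfrac\rho2u^2 .$$

The derivative $g'$ can only jump downward, so $p_l+p_r\le0$. After a reflection, assume $p_l\le p_r$. Then $|p_r|\le-p_l$, and (9) gives $y\le y_0$.

Let $\bar y>y_0$ minimize $F$. Let $u_l,u_r>0$ solve $l(u_l)=r(u_r)=\bar y$. Since $l\le r$, we have $\delta:=u_l-u_r\ge0$. The slopes at these points satisfy

$$l'(u_l)=\sqrt{p_l^2+2\rho(\bar y-y)}\ \ge\ \sqrt{p_r^2+2\rho(\bar y-y)}=r'(u_r).$$

So the affine function $l(u+\delta)-r(u)$ is nondecreasing and vanishes at $u_r$. It follows that $r(u)$ lies between $l(u+\delta)$ and $\bar y$ for every $u\ge0$. Hence $F(l(u+\delta))\ge F(r(u))$. Also $l(\delta)\le r(0)=y$, so $l<y_0$ on $(0,\delta)$.

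Put $\xi=\alpha+\beta-\delta$. Applying (5) to the left cell gives

$$0=\int_0^\infty F(l(u))\varphi(u-\alpha)\,du\ \ge\ \int_0^\delta F(l(u))\varphi(u-\alpha)\,du+e^{-\xi^2/2}\int_\beta^\infty we^{\xi z}\,d\gamma .$$

Both terms on the right are nonnegative. The first is positive unless $\delta=0$. By (6), the second is positive unless $\xi=0$. Thus $p_l=p_r$ and $\alpha=-\beta$. Again $g$ is even, contradicting (8).

After a reflection, the only cell is therefore $(s,\infty)$ with $s$ finite. To its left, $g$ is constant and $F(g)=0$. Hence $g'(s+)=-c\le0$, and (9) identifies the constant as $y_0$. We have shown that $g=y_0+h_{s,c}$.

**Step 5: the parameter ranges.** Strict convexity of $F$ gives $0=\mathbb Ew>F'(y_0)\,\mathbb Eh_{s,c}$. Since $F'(y_0)<0$, the hinge has positive mean and belongs to $\mathcal H$. The centered function $g$ then changes sign once, from negative to positive. Hence $a:=\mathbb E[Zg]=\mathbb Eg'>0$.

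The function $w$ vanishes outside the cell and $z-g'$ is affine on it, so $\mathbb E[w(Z-g')]=0$. Integration by parts gives $\mathbb E[e^g(Z-g')]=0$. Substituting $w=e^g/N-1-2\lambda g$ yields

$$(2\lambda-1)a=2\lambda\,\mathrm{Cov}(g,g').$$

By (8), $\lambda\neq1/2$, so $\lambda>1/2$.

Finally, $\rho z-g'$ is constant on $(s,\infty)$. It is strictly smaller on $(-\infty,s)$, where $g<0$. Thus $\mathbb E[g(\rho Z-g')]>0$, that is, $\mathrm{Cov}(g,g')<\rho a$. This gives $2\lambda-1<2\lambda\rho$, which is $2\kappa\lambda<1$. □

### B.3 PROOF OF THE EXACT CERTIFICATE

*Proof of Theorem 3.1.* After whitening, $g\in\mathcal S_d$ and $V(g)\le v$. By Lemma B.1(3) we may assume $v<v_*$ when $\kappa=0$. Fix $0<\theta<1$ and use the penalty

$$\Theta(x)=\frac x2+\frac{(x-\theta^2v)_+^3}{v-x},\qquad 0\le x<v .$$

By Lemma B.2, $R$ has a maximizer on $\mathcal S_1$. It can be taken nonconstant, because linear functions of small slope have $R=0$, as constants do. By Proposition B.3 we may take it to be some $h_\theta\in\mathcal H$, and $\Theta'(V(h_\theta))>1/2$. Hence $\theta^2v<V(h_\theta)<v$. Theorem 3.3 gives

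$$J(\theta g)-\tfrac12\theta^2v\le R(\theta g)\le R(h_\theta)\le J(h_\theta)-\tfrac12\theta^2v .$$

Let $\theta\uparrow1$. By Lemma B.1(2), the parameters of $h_\theta$ converge along a subsequence to those of some $h\in\mathcal H$ with $V(h)=v$, and $J(h_\theta)\to J(h)$. Lower semicontinuity gives $J(g)\le J(h)\le\Psi_\kappa(v)$.

For equality, take $g(z)=h(z_1)$ with $h$ attaining (2). □

## C THE SHAPE OF THE CERTIFICATE

*Proof of Theorem 3.2.* (1) The function $\sqrt v\,z$ gives the lower bound. Suppose a hinge of variance $v$ has $J\ge v/(2\kappa)$. For the penalty

$$\Theta(x)=\frac{x}{2\kappa}+\frac{(x-v)_+^3}{2v-x},\qquad 0\le x<2v,$$

this hinge has $R\ge0$. So $R$ has a nonconstant maximizer, at which $2\kappa\lambda\ge1$. This contradicts Proposition B.3.

(2) By Lemma B.1(1), hinges in $\mathcal H$ with $V\to0$ have $s\to\infty$. Write $c=\rho B/(2s)$. The admissible range is $0\le B\le sM_2/M_1$, whose upper end is at most $2$ and tends to $2$. For $z=s+x/s$ with $x>0$,

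$$h=\frac{\rho}{2s^2}(x^2-Bx),\qquad d\gamma=\frac{\varphi(s)}s\,e^{-x-x^2/(2s^2)}\,dx .$$

Uniformly in $B\in[0,2]$, it follows that

$$\mathbb Eh^j=\frac{\varphi(s)}s\Big(\frac\rho{2s^2}\Big)^j\,(I_j+o(1)),\qquad I_j=\int_0^\infty(x^2-Bx)^je^{-x}\,dx .$$

Here $I_2=2(12-6B+B^2)>0$ and $I_3=6(120-60B+12B^2-B^3)$.

The remainder of $e^h$ after its cubic Taylor polynomial is at most $h^4e^{h_+}/24$. Since $h_+\le x^2/(2s^2)$, its expectation is $O(\varphi(s)s^{-9})$. The logarithm in $J$ and the centering in $V$ contribute $O(\varphi(s)^2)$. Therefore

$$\frac{J(h)}{V(h)}=\frac12+\frac\rho{4s^2}\Big(\frac{I_3}{3I_2}+o(1)\Big),\qquad s^2\sim2\log\frac1{V(h)} .$$

With $y=4-B\in[2,4]$,

$$\frac{I_3}{3I_2}=2+y+\frac{12y}{y^2-2y+4},\qquad \frac{d}{dy}\frac{I_3}{3I_2}=\frac{(y-4)(y^3-16)}{(y^2-2y+4)^2}.$$

The maximum is at $y=2^{4/3}$ and equals $2(1+2^{1/3})^2$. This proves the upper expansion. For the lower one, fix $B=4-2^{4/3}<2$. The resulting hinges belong to $\mathcal H$ for large $s$, and their variances cover all sufficiently small $v$.

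(3) Gaussian integration shows that $p=\rho z^2/2+tz$ has $V(p)=\rho^2/2+t^2$ and $J(p)=V(p)/(2\kappa)-\Delta_\kappa$. With Theorem 3.1, this gives the lower expansion. Also $2\Delta_\kappa=\sinh x-x>0$ for $x=\log(1/\kappa)$.

As $v\to\infty$, a maximizing hinge $h$ has $s\to-\infty$, because $V$ is bounded on $\mathcal H\cap\{s\ge s_0\}$ for each $s_0$. Moreover $c\le\bar c(s)=O(|s|)$. The parabola $p=\frac\rho2(z-s)^2-c(z-s)$ satisfies $p\ge h$ and $V(p)=O(s^2)$. It differs from $h$ only on $(-\infty,s)$, so $\|p-h\|_{L^2(\gamma)}=o(1/|s|)$. Hence $V(p)=v+o(1)$ and $J(h)\le J(p)+o(1)$.

(4) Lemma B.1(3) covers $v\ge v_*$. Let $h=h_{s,c}\in\mathcal H$ have variance $v<v_*$, and put $t=s+c$. The slopes of $z^2/2-h$ are at most $t$. Applied to $h$ and to $h+tz$, Lemma B.1(3) gives $t>0$ and $\sqrt{v_*}\le\sqrt v+t$. Since $\mathbb Eh\ge0$, (4) gives $J(h)\le\log(1+\varphi(0)/t)$. This proves the upper bound.

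For the lower bound, take $h_{-b,b+t}\in\mathcal S_1$ with $t\downarrow0$. Its variance is $v_*-2\varphi(b)t+O(t^2)$. Its mean is negative, so (4) gives $J\ge\log(\varphi(b)/t)$. Theorem 3.1 completes the proof. □

*Proof of Corollary 5.1.* Take $\kappa=0$. At $s=1.7$, to seven decimal places, $\varphi=0.0940491$ and

$$(M_0,\dots,M_4)=(0.0445655,\ 0.0182878,\ 0.0134762,\ 0.0136661,\ 0.0171963).$$

Thus $\omega(1.7)=0.00109\ldots>10^{-3}$. By Lemma B.1(1), every $h_{s,c}\in\mathcal H$ with variance at most $10^{-3}$ has $s>1.7$.

Let $\chi(y)=e^y-1-y-0.95y^2$. Expanding (4) and rounding each coefficient down gives, for all $c\ge0$,

$$-(1.7+c)\,\mathbb E\chi(h_{1.7,c})\ge10^{-3}\big[0.1+c\,(2.2-9.6c+12.7c^2)\big]>0 .$$

The last inequality holds because the quadratic has negative discriminant.

The ratio $(e^y-1-y)/y^2$ is increasing and equals $1/2$ at zero. So $\chi(u^2/2-cu)$ changes sign once on $u>0$, from negative to positive, at some $u_0$. Since $\varphi(s+u)/\varphi(1.7+u)$ decreases in $u$,

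$$\mathbb E\chi(h_{s,c})\le\frac{\varphi(s+u_0)}{\varphi(1.7+u_0)}\,\mathbb E\chi(h_{1.7,c})<0 .$$

For $h=h_{s,c}$, Cauchy–Schwarz gives $(\mathbb Eh)^2\le M_0(s)\,\mathbb Eh^2\le0.05\,\mathbb Eh^2$. Hence

$$J(h)\le\mathbb E[e^h-1-h]\le0.95\,\mathbb Eh^2\le V(h).$$

Theorem 3.1 now gives the claim. □

## D LIPSCHITZ PERTURBATIONS

*Proof of Theorem 3.4.* Linear functions show that any valid constant $C$ is at least $1/2$. By Theorem 3.3 with $\Theta(x)=Cx$, such a constant is valid in dimension $d$ exactly when it is valid in dimension one. It remains to find a finite constant for $d=1$. Below, $K$ and $K'$ depend only on $\kappa$ and $L$.

Write $g=g_0+\ell$ with both parts centered, and put $\tau=\max\{1,\sqrt{V(g)}\}$. Then $\|\ell\|_{L^2(\gamma)}\le L$ and $|\ell(0)|\le L$. The convex function $\rho z^2/2-g_0$ has $L^2(\gamma)$ norm at most $\tau+L+1$. Its value and one-sided slopes at zero are bounded by a universal multiple of this norm. Consequently

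$$g(0)\le K\tau,\qquad \operatorname{sign}(z)\,g'(z)\le\rho|z|+K\tau\quad\text{a.e.} \tag{10}$$

Integrating gives $g\le\rho z^2/2+K\tau(1+|z|)$, and so $J(g)\le K'\tau^2$. This settles the case $V(g)\ge1$.

Suppose $V(g)\le1$, and put $A=\max\{K,L+2\}$. If $g$ reaches $A$ on $[0,\infty)$, let $x$ be the first point at which it does. By (10),

$$\int_x^\infty e^g\,d\gamma\le e^A\varphi(x)\int_0^\infty e^{Ku-\kappa u^2/2}\,du . \tag{11}$$

For $0\le u\le1/2$,

$$g(x)-2g(x-u)+g(x-2u)\le\rho u^2+2Lu\le1+L ,$$

so $2g(x-u)-g(x-2u)\ge1$. Integrating in $u$ gives $\int_{x-1}^x|g|\ge1/5$. On $[x-1,x]$ we have $\varphi\ge e^{-1/2}\varphi(x)$. Cauchy–Schwarz therefore gives $\varphi(x)\le25\sqrt e\,V(g)$.

Insert this in (11), and argue in the same way on the negative half-line. We obtain $\mathbb E[e^g;g>A]\le K'V(g)$. On $\{g\le A\}$ we have $e^g-1-g\le e^Ag^2/2$. Thus

$$J(g)\le\mathbb E[e^g-1-g]\le(K'+e^A/2)\,V(g). \qquad\square$$
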